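# Incentive-Aware PAC Learning with Many Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Conitzer showed that incentive compatibility alone bounds the sample complexity of strategic classification, whatever the hypothesis class. Their bound concerns two outcomes, which all data points rank in the same way, and the 0-1 loss. We remove all three restrictions and keep the bound tight. With $k$ outcomes, arbitrary strict feature-dependent preferences, and arbitrary bounded losses, incentive-compatible ERM needs

$$O\left(\frac1{\varepsilon^2}\left(\sum_{j=1}^{k-1}\frac{a_j}{j}+\log\frac1\delta\right)\right)$$

samples, where $a_j$ is the size of the largest union of $j$ independent sets of the reporting structure. For every reporting structure and every $k$, there are preferences under which no learner does better by more than a universal constant factor. When the reporting structure is a partial order, identical preferences are already the worst case. We also prove a tight bound of the same form for incentive-aware ERM without assuming transitivity, and we determine which terms of the sum remain when the losses are simple.

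## 1. Introduction

Suppose a university assigns each admitted student one of several support packages, such as a tuition waiver, housing, a campus job, or a loan. The decision is based on documents the student submits. Students can withhold documents but cannot forge them, and they disagree about which package is best. The university has records showing how well each package would have suited past students. How many records does it need in order to find a rule that works well after students adapt to it?

Zhang & Conitzer (2021) answer this question when the decision is to accept or reject and everybody wants to be accepted. They show that empirical risk minimization (ERM) over incentive-compatible classifiers needs $O((w+\log(1/\delta))/\varepsilon^2)$ samples for any hypothesis class. Here $w$, the *intrinsic VC dimension*, is the largest number of features none of which can reach another through a sequence of misreports. If misreporting is transitive, the bound also holds without incentive compatibility.

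Their analysis uses the fact that an incentive-compatible classifier is a monotone Boolean function. In the university's problem there is no common order on outcomes in which a classifier could be monotone. Even when there is one, $w$ and the number of outcomes do not determine the sample complexity.

**Our results.** We introduce the *harmonic dimension* $\sum_{j<k}a_j/j$ of a reporting structure, and show that it takes over the role of $w$.

- Our main result (Theorem 2) bounds the sample complexity of incentive-compatible ERM by the harmonic dimension, for all hypothesis classes, strict preferences, and bounded losses. In the worst case over preferences, the bound is tight for each individual reporting structure and each $k$.
- Without incentive compatibility, the same formula holds with irredundant sets in place of independent sets (Theorem 1). Transitivity is not needed.
- When everybody ranks the outcomes alike, the sample complexity is determined by the harmonic dimension of the reachability order (Theorem 3). The case $k=2$ recovers the two hypothesis-class-independent theorems of Zhang and Conitzer.
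- If each loss vector crosses any level at most $q$ times along the data point's ranking, then exactly the terms with $j\ge k/(q+1)$ remain. For the 0-1 loss, ERM over all incentive-compatible classifiers is optimal under every fixed preference profile (Theorem 4).

All constants are universal, and no logarithmic factors are hidden. The results are statistical, and we make no claim about running time.

**Related work.** Reporting structures go back to Green & Laffont (1986). Zhang, Cheng & Conitzer (2021) study the computation of optimal mechanisms with several outcomes in this model, when the distribution is known.

In strategic classification (Hardt et al., 2016), later PAC results cover heterogeneous preferences over two labels (Sundaram et al., 2021), losses that penalize manipulation (Lechner & Urner, 2022), graphs of bounded degree (L. Cohen et al., 2024), and geometrically definable problems (Filmus et al., 2026). These bounds concern binary labels and depend on the hypothesis class. Strategic problems with more labels appear in Harris et al. (2022) and, for online learning with improving agents, in Ashkezari & Ben-David (2026). We know of no earlier tight hypothesis-class-independent bound for more than two outcomes.

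General multiclass theory does not give our bounds. For arbitrary losses, the multiclass Sauer lemma (Natarajan, 1989; Haussler & Long, 1995) gives a dimension term $O(d_N\log k)$, where $d_N$ is the Natarajan dimension. In the savings example of Zhang and Conitzer with $k$ outcomes, this is $k\log k$, whereas the right order is $k$. The sharper results of A. Cohen et al. (2025) and Pabbaraju (2026) concern the 0-1 loss and improper learners, whose output need not be incentive compatible.

Our proofs borrow several ideas. The counting lemma combines leave-one-out counting (Helmbold et al., 1990; Haussler et al., 1994) with the random-order entropy method of Radhakrishnan (1997), which Palmer & Pálvölgyi (2021) used to count stable matchings. Greedy removal of independent sets is used to estimate graph entropy by Cardinal et al. (2010). For partial orders, the numbers $a_j$ are those of Greene & Kleitman (1976), and our lower bound in that case uses the map of Stanley (1986) between the chain and order polytopes.

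## 2. Preliminaries

### 2.1. PAC Learning with General Losses

Let $\mathcal X$ be a feature space and $\mathcal Y=\{0,\dots,k-1\}$ a set of $k\ge2$ outcomes. A data point is a pair $(x,c)$, where $c\in[0,1]^{\mathcal Y}$ lists the decision maker's loss for each outcome. A classifier $f:\mathcal X\to\mathcal Y$ has population loss $\ell_{\mathcal D}(f)=\mathbb E_{(x,c)\sim\mathcal D}[c(f(x))]$. Its empirical loss $\ell_S(f)$ is the corresponding average over a sample $S\sim\mathcal D^m$. The *0-1 loss* is the case $c(\cdot)=\mathbb 1[\,\cdot\ne y]$ for a label $y$.

Throughout, $0<\varepsilon,\delta<1/64$. We make the customary measurability assumptions. Our lower bounds use only finitely supported distributions. We need the following classical results.

**Fact 1 (VC Bounds).** *Let $\mathcal C$ be a class of $\{0,1\}$-valued functions of VC dimension $d\ge1$.*

1. *Over $m$ iid samples, the expected supremum over $\mathcal C$ of the absolute difference between empirical and true means is $O(\sqrt{d/m})$ (Devroye & Lugosi, 2001, Chapters 3–4).*
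2. *Any learner, proper or not, that under every distribution has 0-1 loss within $\varepsilon$ of the best in $\mathcal C$ with probability $1-\delta$ needs $\Omega((d+\log(1/\delta))/\varepsilon^2)$ samples (Anthony & Bartlett, 1999, Chapter 5).*

### 2.2. Strategic Manipulation with Many Outcomes

A *reporting structure* is a reflexive relation $\to$ on $\mathcal X$, where $x\to z$ means that a point with feature $x$ can report $z$. A *preference profile* gives each feature $x$ a strict ranking $\succ_x$ of $\mathcal Y$. The learner knows both, and its training data are unmanipulated. The *common ranking* is the profile in which every feature prefers larger outcomes.

Points with different preferences may submit the same report, so it is natural to let a classifier offer a choice.

**Definition 1 (Menu / Effective / Incentive-Compatible Classifiers).** A *menu classifier* $f$ assigns to each report $z$ a nonempty set $f(z)\subseteq\mathcal Y$. Ordinary classifiers are those with singleton menus. The *effective classifier* $\widehat f$ maps $x$ to the $\succ_x$-best outcome in $\bigcup_{z:x\to z}f(z)$. The *strategic loss* of $f$ is $\ell_{\mathcal D}(\widehat f)$. An ordinary classifier is *incentive compatible* if $x\to z$ implies $f(x)\succeq_x f(z)$, that is, if $\widehat f=f$.

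Under the common ranking, a menu is equivalent to its largest element. So for $k=2$, the common ranking, and the 0-1 loss, this is exactly the model of Zhang and Conitzer.

**Definition 2 (Tests / Crossings).** Let $1\le q\le k-1$. A *$q$-test* is a pair $(x,A)$ with $A\subseteq\mathcal Y$, such that $\mathbb 1[y\in A]$ changes value at most $q$ times as $y$ runs through the ranking $\succ_x$. A classifier $f$ *passes* the test if $f(x)\in A$. For $\mathcal F\subseteq\mathcal Y^{\mathcal X}$, let $v_q(\mathcal F)$ be the VC dimension of $\mathcal F$ viewed as a class of pass/fail functions on $q$-tests.

A distribution *has at most $q$ crossings* if, almost surely, $(x,\{y:c(y)>t\})$ is a $q$-test for every $t$.

Every distribution has at most $k-1$ crossings, so $q=k-1$ is the case of arbitrary losses. The 0-1 loss has at most two crossings.

## 3. Incentive-Aware Empirical Risk Minimization

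We first explain why a new complexity measure is needed. We then define it and use it to bound the sample complexity of incentive-aware ERM.

### 3.1. How the Intrinsic VC Dimension Fails

Take the common ranking and compare two problems. In the first, $\mathcal X$ is a single feature. In the second, $\mathcal X=\mathbb R_+$ and a point may underreport its feature; this is the savings example. Both have intrinsic VC dimension $1$.

The first problem has only $k$ classifiers, so $O(\log(k/\delta)/\varepsilon^2)$ samples suffice. In the second, the features $i=1,\dots,k-1$ can independently be given outcome $i-1$ or $i$ without any incentive to misreport, so $\Omega(k/\varepsilon^2)$ samples are necessary. The difference is that the second problem has many disjoint independent sets, each of which can use its own outcomes.

**Definition 3 (Independent / Irredundant Sets).** A finite set $I\subseteq\mathcal X$ is *independent* if $x\not\to x'$ for all distinct $x,x'\in I$. It is *irredundant* if every $x\in I$ has a *private report*: some $z$ with $x\to z$ and $x'\not\to z$ for all $x'\in I\setminus\{x\}$. We write $\mathrm{Ind}$ and $\mathrm{Irr}$ for these two families.

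The term "irredundant" comes from the theory of domination in graphs. Both families are *hereditary*, meaning closed under taking subsets. Independence here refers to single misreports, whereas Zhang and Conitzer define it through reachability. Appendix B shows that this change is necessary.

**Definition 4 (Harmonic Dimension).** For a hereditary family $\mathcal I$, let $a_j(\mathcal I)$ be the largest size of a union of $j$ members of $\mathcal I$. Define

$$D_{k,q}(\mathcal I)=\sum_{k/(q+1)\,\le\, j\,<\,k}\frac{a_j(\mathcal I)}{j},\qquad D_k(\mathcal I)=D_{k,k-1}(\mathcal I)=\sum_{j=1}^{k-1}\frac{a_j(\mathcal I)}j .$$

In particular, $D_2=a_1$ and $a_1\ln k\le D_k\le(k-1)a_1$. We state our theorems for finite dimension. If the dimension is infinite, the same constructions give arbitrarily large lower bounds.

### 3.2. Generalization without Transitivity

Given a class $\mathcal H$ of ordinary or menu classifiers, *incentive-aware ERM* (IA ERM) returns any $f\in\mathcal H$ minimizing $\ell_S(\widehat f)$.

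**Theorem 1 (Hypothesis-Class-Independent Bound for IA ERM).** *Fix a reporting structure, $k\ge2$, and $1\le q\le k-1$. For every preference profile, every nonempty class $\mathcal H$, and every $\mathcal D$ with at most $q$ crossings, IA ERM with*

$$m=O\left(\frac{D_{k,q}(\mathrm{Irr})+\log(1/\delta)}{\varepsilon^2}\right)$$

*samples has strategic loss within $\varepsilon$ of the best in $\mathcal H$, with probability at least $1-\delta$.*

*Conversely, let $\mathcal H$ consist of all menu classifiers. There is a preference profile under which every learner with this guarantee needs $\Omega((D_{k,q}(\mathrm{Irr})+\log(1/\delta))/\varepsilon^2)$ samples.*

All proofs are in Appendix A. For $k=2$, the profile in the lower bound can be taken to be the common ranking. So in the original model, the largest size of an irredundant set determines the sample complexity of learning with all classifiers, whether or not reporting is transitive. For $k>2$ and non-transitive reporting, the upper bound covers ordinary classifiers, but our lower bound uses menus.

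## 4. Incentive-Compatible Empirical Risk Minimization

Let $\mathcal H^{\mathrm{IC}}$ be the set of incentive-compatible members of $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. *Incentive-compatible ERM* (IC ERM) returns any $f\in\mathcal H^{\mathrm{IC}}$ minimizing $\ell_S(f)$. Section 4.1 gives the general bound, Section 4.2 treats the common ranking, and Section 4.3 treats the 0-1 loss.

### 4.1. Generalization under Arbitrary Preferences

**Theorem 2 (Hypothesis-Class-Independent Bound for IC ERM).** *Fix a reporting structure, $k\ge2$, and $1\le q\le k-1$. For every preference profile, every $\mathcal H$ with $\mathcal H^{\mathrm{IC}}\neq\emptyset$, and every $\mathcal D$ with at most $q$ crossings, IC ERM with*

$$m=O\left(\frac{D_{k,q}(\mathrm{Ind})+\log(1/\delta)}{\varepsilon^2}\right)$$

*samples has strategic loss within $\varepsilon$ of the best in $\mathcal H^{\mathrm{IC}}$, with probability at least $1-\delta$.*

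*Conversely, let $\mathcal H=\mathcal Y^{\mathcal X}$. There is a preference profile under which every learner with this guarantee needs $\Omega((D_{k,q}(\mathrm{Ind})+\log(1/\delta))/\varepsilon^2)$ samples, even if its output need not be incentive compatible.*

The upper bound rests on the following observation. Fix an incentive-compatible classifier on a finite set of features, and an outcome $y$. Consider the features that could be upgraded to $y$ while all other features keep their outcomes. None of them can imitate another, so they form an independent set. The total number of single-feature upgrades is therefore small.

Now reveal the classifier one feature at a time, in random order. Typically only a few outcomes better than the true one are still possible at the next feature, so the classifier has a short description. Applying this argument to suitable layers of the feature space produces the harmonic sum.

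Every independent set is irredundant, since each feature can serve as its own private report. So the bound of Theorem 2 is never worse than that of Theorem 1. It can be arbitrarily better (Appendix B).

### 4.2. Common Rankings and Transitive Reporting

Let $\Rightarrow$ be the transitive closure of $\to$. Choose one representative from each class of mutually reachable features, and call the resulting set $\mathcal X^\circ$. On $\mathcal X^\circ$, the relation $\Rightarrow$ is a partial order. Let $\mathrm{Ant}$ be its family of finite antichains.

**Theorem 3 (Sample Complexity under the Common Ranking).** *Fix any reporting structure, $k\ge2$, and $1\le q\le k-1$. Under the common ranking, both the upper and the lower bound of Theorem 2 hold with $D_{k,q}(\mathrm{Ant})$ in place of $D_{k,q}(\mathrm{Ind})$.*

The number $D_2(\mathrm{Ant})$ is the intrinsic VC dimension, so $k=2$ gives Theorem 4 of Zhang and Conitzer. If $\to$ is a partial order, then $\mathrm{Ant}=\mathrm{Ind}$. In that case, disagreement about outcomes never increases the sample complexity by more than a constant factor.

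Now suppose $\to$ is transitive. If $x\to x'$, then every report available to $x'$ is available to $x$. Hence $\mathrm{Irr}=\mathrm{Ind}$, and the effective classifiers are exactly the incentive-compatible ones. This is the revelation principle. Menus then add nothing, and Theorem 3 applies to IA ERM as well. For $k=2$, this gives their Theorem 5.

### 4.3. Optimality under Every Preference Profile

The lower bounds in Theorems 1 and 2 choose the profile, and other profiles can be easier. Even so, when losses are restricted only by their number of crossings, ERM is optimal under each profile (Lemma 1 below).

For the 0-1 loss this is not automatic, because multiclass ERM can need more samples than the best learner by a factor that grows with $k$ (Daniely et al., 2015). No such gap occurs here.

**Theorem 4 (Optimality of ERM for the 0-1 Loss).** *Fix any reporting structure and any preference profile. Let $\mathcal F$ be the class of all incentive-compatible classifiers, or the class of effective classifiers of all menu classifiers. Under the 0-1 loss, the optimal sample complexity of competing with $\mathcal F$ is*

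$$\Theta\left(\frac{v_1(\mathcal F)+\log(1/\delta)}{\varepsilon^2}\right),$$

*and every ERM over $\mathcal F$ attains it.*

*The maximum of $v_1(\mathcal F)$ over profiles is $\Theta(a_{k-1}(\mathrm{Ind}))$ for the first class and $\Theta(a_{k-1}(\mathrm{Irr}))$ for the second. For the first class under the common ranking, $v_1(\mathcal F)=\Theta(a_{k-1}(\mathrm{Ant}))$.*

## Broader Impact

- Our bounds can help an institution judge whether it has enough data to design an allocation rule that gives no advantage to applicants skilled at gaming it.
- The guarantees concern the decision maker's loss, which need not reflect the applicants' welfare. They also require a correct model of preferences and possible misreports.

## References

Anthony, M. and Bartlett, P. L. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

Ashkezari, S. and Ben-David, S. Online learning with improving agents: Multiclass, budgeted agents and bandit learners. arXiv:2602.17103, 2026.

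Cardinal, J., Fiorini, S., Joret, G., Jungers, R. M., and Munro, J. I. An efficient algorithm for partial order production. *SIAM Journal on Computing*, 2010.

Cohen, A., Erez, L., Hanneke, S., Koren, T., Mansour, Y., Moran, S., and Zhang, Q. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. Preprint, 2025.

Cohen, L., Mansour, Y., Moran, S., and Shao, H. Learnability gaps of strategic classification. In *COLT*, 2024.

Daniely, A., Sabato, S., Ben-David, S., and Shalev-Shwartz, S. Multiclass learnability and the ERM principle. *Journal of Machine Learning Research*, 2015.

Devroye, L. and Lugosi, G. *Combinatorial Methods in Density Estimation*. Springer, 2001.

Erdős, P. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 1945.

Filmus, Y., Moran, S., Nesterova, E., Rosenfeld, N., and Shlimovich, A. Strategic PAC learnability via geometric definability. arXiv:2605.13426, 2026.

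Green, J. R. and Laffont, J.-J. Partially verifiable information and mechanism design. *Review of Economic Studies*, 1986.

Greene, C. and Kleitman, D. J. The structure of Sperner $k$-families. *Journal of Combinatorial Theory A*, 1976.

Hardt, M., Megiddo, N., Papadimitriou, C., and Wootters, M. Strategic classification. In *ITCS*, 2016.

Harris, K., Agarwal, A., Podimata, C., and Wu, Z. S. Strategyproof decision-making in panel data settings and beyond. arXiv:2211.14236, 2022.

Haussler, D., Littlestone, N., and Warmuth, M. K. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

Haussler, D. and Long, P. M. A generalization of Sauer's lemma. *Journal of Combinatorial Theory A*, 1995.

Helmbold, D., Sloan, R., and Warmuth, M. K. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 1990.

Lechner, T. and Urner, R. Learning losses for strategic classification. In *AAAI*, 2022.

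Natarajan, B. K. On learning sets and functions. *Machine Learning*, 1989.

Pabbaraju, C. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

Palmer, C. and Pálvölgyi, D. At most $3.55^n$ stable matchings. In *FOCS*, 2021.

Radhakrishnan, J. An entropy proof of Bregman's theorem. *Journal of Combinatorial Theory A*, 1997.

Stanley, R. P. Two poset polytopes. *Discrete & Computational Geometry*, 1986.

Sundaram, R., Vullikanti, A., Xu, H., and Yao, F. PAC-learning for strategic classification. In *ICML*, 2021.

Zhang, H., Cheng, Y., and Conitzer, V. Automated mechanism design for classification with partial verification. In *AAAI*, 2021.

Zhang, H. and Conitzer, V. Incentive-aware PAC learning. In *AAAI*, 2021.

## A. Omitted Proofs

We first reduce sample complexity to $v_q$. We then bound $v_q$ from above and below, and derive the theorems.

### A.1. Two Reductions

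The first reduction is a routine use of level sets.

**Lemma 1.** *Let $v=v_q(\mathcal F)\ge1$, and consider distributions with at most $q$ crossings. With $O((v+\log(1/\delta))/\varepsilon^2)$ samples, $\sup_{f\in\mathcal F}|\ell_S(f)-\ell_{\mathcal D}(f)|\le\varepsilon/2$ with probability at least $1-\delta$. Any learner with outputs in $\mathcal Y^{\mathcal X}$ that is within $\varepsilon$ of the best in $\mathcal F$ with probability $1-\delta$, under all such distributions, needs $\Omega((v+\log(1/\delta))/\varepsilon^2)$ samples.*

*Proof.* We have $c(f(x))=\int_0^1\mathbb 1[c(f(x))>t]\,dt$. For fixed $t$, the integrand records whether $f$ passes a $q$-test determined by $(x,c)$. Apply Fact 1(1) for each $t$ and integrate. This gives $\mathbb E\sup_f|\ell_S(f)-\ell_{\mathcal D}(f)|=O(\sqrt{v/m})$. Changing one sample changes the supremum by at most $1/m$, so McDiarmid's inequality gives the first claim.

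For the second, take shattered $q$-tests $(x_i,A_i)$, $i\in[v]$. Map a binary example $(i,b)\in[v]\times\{0,1\}$ to $(x_i,c)$, where $c(y)=|\mathbb 1[y\in A_i]-b|$. The resulting distributions have at most $q$ crossings. The loss of any $g\in\mathcal Y^{\mathcal X}$ equals the 0-1 loss of the binary predictor $i\mapsto\mathbb 1[g(x_i)\in A_i]$, and $\mathcal F$ induces all $2^v$ binary predictors. Now apply Fact 1(2). □

Next we group the terms of the harmonic sum by scale. For a hereditary family $\mathcal I$, write $a_j=a_j(\mathcal I)$ and set

$$j_s=\left\lfloor\frac{k-1}{4^s}\right\rfloor,\qquad r=\lfloor\log_4q\rfloor,\qquad \Lambda(\mathcal I)=\sum_{s=0}^r a_{j_s}.$$

Since $q\le k-1$, we have $j_s\ge1$ for $s\le r$.

**Lemma 2.** $\frac38\Lambda(\mathcal I)\le D_{k,q}(\mathcal I)\le4\Lambda(\mathcal I)$.

*Proof.* The sequence $a_j$ is nondecreasing. The sequence $a_j/j$ is nonincreasing: make $j+1$ members of $\mathcal I$ disjoint using heredity, and drop the smallest.

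Let $J_s$ be the set of integers in $(j_{s+1},j_s]$, which is also the set of integers in $[k/4^{s+1},k/4^s)$. Because $j_{s+1}=\lfloor j_s/4\rfloor$, this set has between $3j_s/4$ and $j_s$ elements, each larger than $j_s/4$. Hence, for $s\le r$,

$$\tfrac34a_{j_s}\le\sum_{j\in J_s}\frac{a_j}j\le4a_{j_s}.$$

Since $4^r\le q+1\le4^{r+1}$, the range of summation in $D_{k,q}$ is contained in $J_0\cup\dots\cup J_r$ and contains $J_0\cup\dots\cup J_{r-1}$. This proves the upper bound. For $r\ge1$ it also proves the lower bound, because $a_{j_r}\le a_{j_{r-1}}$. For $r=0$, the range contains the $\lfloor k/2\rfloor$ integers in $[k/2,k)$. Each contributes at least $a_{k-1}/(k-1)$, so $D_{k,q}\ge\Lambda/2$. □

### A.2. The Upper Bound

Fix a preference profile and a family $\mathcal G$ of classifiers. Call a finite set $I$ of features *$y$-exclusive for $\mathcal G$* if for every $x\in I$ there is $g\in\mathcal G$ with

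$$g(x)=y\qquad\text{and}\qquad y\succ_{x'}g(x')\ \text{ for all }x'\in I\setminus\{x\}.$$

Call $I$ *exclusive* if it is $y$-exclusive for some $y$.

**Lemma 3 (Counting Lemma).** *Let $W$ be a set of $n\ge1$ features, and let $\mathcal G\subseteq\mathcal Y^W$ be nonempty. If every exclusive set for $\mathcal G$ has size at most $a$, then*

$$\ln|\mathcal G|\le4n\ln\left(1+2\sqrt{ka/n}\right).$$

*Proof.* For $g\in\mathcal G$ and $x\in B\subseteq W$, define the set of upgrades

$$U(g,B,x)=\{h(x):h\in\mathcal G,\ h=g\text{ on }B\setminus\{x\},\ h(x)\succ_xg(x)\}.$$

For fixed $g$, $B$, and $y$, the set $I=\{x\in B:y\in U(g,B,x)\}$ is $y$-exclusive. Indeed, the classifier $h$ witnessing $x\in I$ has $h(x)=y$, and at every other $x'\in I$ it has $h(x')=g(x')\prec_{x'}y$. Summing over $y$ gives

$$\sum_{x\in B}|U(g,B,x)|\le ka.\tag{1}$$

Draw $g$ uniformly from $\mathcal G$, and independently draw a uniformly random ordering $x_1,\dots,x_n$ of $W$. Put $R_t=|U(g,\{x_1,\dots,x_t\},x_t)|$. Given $g$ and the set $\{x_1,\dots,x_t\}$, the feature $x_t$ is uniform in that set. So (1) gives $\mathbb E R_t\le ka/t$.

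The ordering and $R_1,\dots,R_n$ together determine $g$. Suppose $g(x_1),\dots,g(x_{t-1})$ are known. List the distinct values at $x_t$ of the members of $\mathcal G$ that agree with these, in decreasing order of $\succ_{x_t}$. Then $g(x_t)$ is entry number $R_t+1$. Writing $H$ for entropy in nats, we obtain

$$\ln|\mathcal G|=H(g\mid x_1,\dots,x_n)\le\sum_{t=1}^nH(R_t).$$

Let $R$ be a nonnegative integer random variable with mean at most $\mu>0$. Its entropy is at most its cross-entropy against the geometric distribution of mean $\mu$. Therefore

$$H(R)\le\ln(1+\mu)+\mu\ln(1+1/\mu)\le2\ln(1+\sqrt\mu)+\min\{1,\sqrt\mu\}\le4\ln(1+\sqrt\mu).$$

Here we used $\ln(1+u)\le\min\{u,\sqrt u\}$ and $\min\{1,u\}\le2\ln(1+u)$ for $u\ge0$. Take $\mu=ka/t$ and sum over $t$. Concavity of the logarithm and $\sum_{t\le n}t^{-1/2}\le2\sqrt n$ give the claim. □

**Proposition 1.** *If every exclusive set for $\mathcal F$ belongs to the hereditary family $\mathcal I$, then $v_q(\mathcal F)\le350\,\Lambda(\mathcal I)$.*

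*Proof.* Suppose $\mathcal F$ shatters a set of $N$ $q$-tests. Let $V$ be the set of features that occur in them, and let $N_x\ge1$ be the number of tests at $x\in V$.

*Layers.* Choose $I_1,I_2,\dots$ greedily, with $I_i$ a largest member of $\mathcal I$ contained in $V\setminus(I_1\cup\dots\cup I_{i-1})$. These sets may be empty. Put $V_{-1}=V$, and for $0\le s\le r$ put

$$V_s=I_1\cup\dots\cup I_{j_s},\qquad W_s=V_{s-1}\setminus V_s.$$

Then $W_0,\dots,W_r,V_r$ partition $V$, and $|V_s|\le a_{j_s}$. A member of $\mathcal I$ contained in $W_s$ was a candidate in each of the first $j_s$ greedy steps. Its size is therefore at most $|V_s|/j_s$.

*Counting on $W_s$.* We have $k\le4^s(j_s+1)\le2\cdot4^sj_s$. If $n=|W_s|\ge1$, apply Lemma 3 to the restriction $\mathcal F|_{W_s}$ with $a=|V_s|/j_s$:

$$\begin{aligned}
\ln\big|\mathcal F|_{W_s}\big|&\le4n\ln\left(1+2^s\sqrt{8|V_s|/n}\right)\\
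&\le4ns\ln2+\sqrt{128\,n|V_s|}\\
&\le\left(3s+\tfrac12\right)|W_s|+64|V_s|.
\end{aligned}\tag{2}$$

The second step uses $1+2^su\le2^se^u$, and the third uses the AM–GM inequality. The final bound also holds when $W_s$ is empty.

*Counting on $V_r$.* The tests at $x$ cut the ranking $\succ_x$ into at most $1+qN_x$ intervals, on each of which all their results are constant. Since $q<4^{r+1}$,

$$\ln(1+qN_x)\le\ln(2q)+N_x/2\le3(r+1)+N_x/2.\tag{3}$$

*Combining.* The results of all $N$ tests are determined by the restrictions to $W_0,\dots,W_r$ and by one interval for each $x\in V_r$. All $2^N$ results occur. Also $\sum_s|W_s|+\sum_{x\in V_r}N_x\le N$. Adding (2) and (3) therefore gives

$$N\ln2\le\frac N2+3\left(\sum_{s=0}^rs|W_s|+(r+1)|V_r|\right)+64\sum_{s=0}^r|V_s|.$$

A feature in $W_s$ lies in exactly $s$ of the sets $V_0,\dots,V_r$, and a feature in $V_r$ lies in all $r+1$. So the expression in parentheses equals $\sum_{s=0}^r|V_s|$, which is at most $\Lambda(\mathcal I)$. Thus $N(\ln2-\frac12)\le67\Lambda(\mathcal I)$, and $N\le350\Lambda(\mathcal I)$. □

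### A.3. The Lower Bound

Let $\mathcal F^{\mathrm{IC}}$ be the class of all incentive-compatible classifiers. Let $\mathcal F^{\mathrm{IA}}$ be the class of effective classifiers of all menu classifiers.

**Proposition 2.** *For every reporting structure, $k$, and $q$:*

1. *Some profile has $v_q(\mathcal F^{\mathrm{IA}})\ge\Lambda(\mathrm{Irr})/2$.*
2. *Some profile has $v_q(\mathcal F^{\mathrm{IC}})\ge\Lambda(\mathrm{Ind})/2$.*
3. *The common ranking has $v_q(\mathcal F^{\mathrm{IC}})\ge\Lambda(\mathrm{Ant})/2$.*

*Proof.* Let $\mathcal I$ be the family in question. For $0\le s\le r$, choose $T_s=I_{s,1}\cup\dots\cup I_{s,j_s}$ with all $I_{s,i}\in\mathcal I$ and $|T_s|=a_{j_s}$. Let $T=\bigcup_sT_s$.

*Assigning bits.* If $|T_0|\ge\Lambda(\mathcal I)/2$, set $b_0=1$ and $b_s=0$ for $s\ge1$. Otherwise set $b_s=s$ for all $s$. Since $j_s\le(k-1)/4^s$, both choices satisfy

$$\sum_{s=0}^rj_s(2^{b_s}-1)\le k-1.\tag{4}$$

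For $x\in T$, put $b(x)=\max\{b_s:x\in T_s\}$. Then $2^{b(x)}-1\le q$, and

$$\sum_{x\in T}b(x)\ge\Lambda(\mathcal I)/2.$$

In the first case the sum equals $|T_0|$. In the second, $x$ lies in at most $b(x)$ of $T_1,\dots,T_r$, so the sum is at least $\sum_{s\ge1}|T_s|$.

*It suffices to find a product.* Suppose each $x\in T$ has a set $C_x$ of $2^{b(x)}$ outcomes, consecutive in $\succ_x$, such that every $g\in\prod_{x\in T}C_x$ extends to a member of the class. Number $C_x$ in order from $0$ to $2^{b(x)}-1$. For each of the $b(x)$ binary digits, form the test that reads that digit, extended constantly beyond the two ends of $C_x$. It changes value at most $2^{b(x)}-1\le q$ times. These $\sum_xb(x)$ tests are shattered. It remains to construct the sets $C_x$.

*Pools for parts 1 and 2.* By (4), we can give each index $(s,i)$ a pool $P_{s,i}\subseteq\{1,\dots,k-1\}$ of size $2^{b_s}-1$, with all pools disjoint. Assign each $x\in T$ to one index $(s,i)$ with $x\in I_{s,i}$ and $b_s=b(x)$, and put $P(x)=P_{s,i}$. For $x\notin T$, put $P(x)=\emptyset$. Let each $x$ rank the outcomes in $P(x)$ first, then $0$, then the rest. Set $C_x=P(x)\cup\{0\}$, and fix $g\in\prod_{x\in T}C_x$.

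*Part 1.* Let $z(x)$ be a private report of $x$ in the set $I_{s,i}$ to which it is assigned. Offer the menus

$$f(z)=\{0\}\cup\{g(x):x\in T,\ z(x)=z\}.$$

Each $x\in T$ can obtain both $0$ and $g(x)$. An outcome of $P(x)$ is offered only as $g(x')$ at $z(x')$, for some $x'$ assigned to the same index as $x$. If $x'\ne x$, then $x$ cannot report $z(x')$. Hence $\widehat f(x)=g(x)$.

The rankings outside $T$ play no role in this part. For $k=2$, every feature in $T$ has pool $\{1\}$, so the common ranking works.

*Part 2.* Let $f=g$ on $T$ and $f=0$ elsewhere. Suppose $x\to x'$ with $x\ne x'$. These features do not lie in a common independent set, so $P(x)\cap P(x')=\emptyset$. Thus $f(x')\notin P(x)$, and $f(x)\succeq_x0\succeq_xf(x')$. So $f$ is incentive compatible.

*Part 3.* Here $T\subseteq\mathcal X^\circ$. Give $x\in T$ the weight $\omega(x)=2^{b(x)}-1$. A chain meets $T_s$ in at most $j_s$ features, so by (4) every chain in $T$ has total weight at most $k-1$.

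Let $u(x)$ be the largest weight of a chain in $T$ that contains $x$ and consists of features reachable from $x$. Put

$$C_x=\{u(x)-\omega(x),\dots,u(x)\}\subseteq\mathcal Y.$$

If $x\Rightarrow x'$ are distinct features of $T$, then adding $x$ to a best chain for $x'$ shows that $u(x)-\omega(x)\ge u(x')$. So every $g\in\prod_xC_x$ satisfies $g(x)\ge g(x')$. Define

$$f(z)=\max\big(\{0\}\cup\{g(x):x\in T,\ z\Rightarrow x\}\big).$$

This classifier extends $g$ and is incentive compatible under the common ranking. □

### A.4. Proofs of the Theorems

Both $\mathcal F^{\mathrm{IA}}$ and $\mathcal F^{\mathrm{IC}}$ contain all constant classifiers, so both have $v_q\ge1$.

*Proof of Theorem 1.* Let $I$ be $y$-exclusive for $\mathcal F^{\mathrm{IA}}$, and let $\widehat f$ be the witness for $x\in I$. There is a report $z$ with $x\to z$ and $y\in f(z)$. If another $x'\in I$ could report $z$, then $\widehat f(x')\succeq_{x'}y$, contrary to the choice of $\widehat f$. So $z$ is private, and $I$ is irredundant.

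Proposition 1 and Lemma 2 give $v_q(\mathcal F^{\mathrm{IA}})=O(D_{k,q}(\mathrm{Irr}))$ under every profile. By Lemma 1, with the stated sample size and probability, empirical and population losses are within $\varepsilon/2$ throughout $\mathcal F^{\mathrm{IA}}$. On this event, ERM over any subclass is within $\varepsilon$ of the best in that subclass. The lower bound follows from Proposition 2(1) and Lemmas 1 and 2. □

*Proof of Theorem 2.* Let $I$ be $y$-exclusive for $\mathcal F^{\mathrm{IC}}$, and let $x,x'\in I$ be distinct. The witness $f$ for $x$ has $f(x)=y\succ_{x'}f(x')$, so incentive compatibility forces $x'\not\to x$. Hence $I$ is independent. Conclude as in the previous proof, using Proposition 2(2) for the lower bound. □

*Proof of Theorem 3.* Under the common ranking, an incentive-compatible $f$ satisfies $f(x)\ge f(x')$ whenever $x\Rightarrow x'$. In particular, it is constant on each class of mutually reachable features. Every test can therefore be moved to the representative of its feature, so $v_q(\mathcal F^{\mathrm{IC}})=v_q(\mathcal F^{\mathrm{IC}}|_{\mathcal X^\circ})$.

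Exclusive subsets of $\mathcal X^\circ$ are antichains, by the argument in the previous proof applied to $\Rightarrow$. Propositions 1 and 2(3) give $v_q(\mathcal F^{\mathrm{IC}})=\Theta(\Lambda(\mathrm{Ant}))$. Apply Lemmas 1 and 2. □

*Proof of Theorem 4.* Let $n=v_1(\mathcal F)$. We have

$$\mathbb 1[f(x)\ne y]=1-\mathbb 1[f(x)\succeq_xy]+\mathbb 1[f(x)\succ_xy].$$

Both indicators on the right are results of $1$-tests. Fact 1(1) and McDiarmid's inequality give the upper bound for every ERM.

For the lower bound, let $(f\vee g)(x)$ be the $\succ_x$-better of $f(x)$ and $g(x)$. The class $\mathcal F^{\mathrm{IA}}$ is closed under $\vee$, by taking unions of menus. So is $\mathcal F^{\mathrm{IC}}$: if $x\to z$, then $x$ weakly prefers $(f\vee g)(x)$ to both $f(z)$ and $g(z)$.

Take shattered $1$-tests $(x_i,A_i)$, $i\in[n]$. After complementing where necessary, each $A_i$ is a top segment of $\succ_{x_i}$. Choose $f_0\in\mathcal F$ passing no test, and $f_i\in\mathcal F$ passing only test $i$. Then $f_i(x_i)\succ_{x_i}f_j(x_i)$ for all $j\ne i$. In particular, the $x_i$ are distinct.

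Let $\pi(i)$ be an index $j\in\{0,\dots,n\}\setminus\{i\}$ for which $f_j(x_i)$ is $\succ_{x_i}$-best. Consider the graph on $[n]$ with edges $\{i,\pi(i)\}$ for $\pi(i)\ne0$. Every subgraph has at most as many edges as vertices, and hence a vertex of degree at most $2$. So the graph is $3$-colorable. Let $J$ be a color class with $|J|\ge n/3$. Then $\pi(i)\notin J$ for all $i\in J$.

For $J'\subseteq J$, form the join under $\vee$ of all $f_j$ with $j\in J'$ or $j\in\{0,\dots,n\}\setminus J$. At $x_i$ with $i\in J$, it equals $f_i(x_i)$ if $i\in J'$, and $f_{\pi(i)}(x_i)$ otherwise. Thus $\mathcal F$ realizes every combination of two fixed distinct labels at each of $|J|$ features. On distributions using only those features and labels, predicting a third label never helps. Fact 1(2) gives the lower bound.

Finally, for $q=1$ we have $\Lambda(\mathcal I)=a_{k-1}(\mathcal I)$. The remaining claims follow from Propositions 1 and 2, as in the three preceding proofs. □

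## B. Useful Examples

**Underreporting a number.** In the savings example, $a_j=j$ and $D_k=k-1$. So $O((k+\log(1/\delta))/\varepsilon^2)$ samples suffice for all preferences, hypothesis classes, and losses.

More generally, take $w$ disjoint chains of $\ell$ features each. Then $a_j=w\min\{j,\ell\}$, and

$$D_k=\Theta\big(w\ell\log(ek/\ell)\big)\ \text{ if }\ell<k,\qquad D_k=w(k-1)\ \text{ if }\ell\ge k.$$

For the 0-1 loss, the dimension term is $w\min\{\ell,k-1\}$.

**Withholding documents.** Let $\mathcal X$ consist of all subsets of $p$ documents, with $x\to z$ if and only if $z\subseteq x$. By Erdős (1945), $a_j$ is the sum of the $j$ largest binomial coefficients $\binom pi$, which is $\Theta(2^p\min\{1,j/\sqrt p\})$. Hence $D_k=\Theta(2^pk/\sqrt p)$ for $k\le\sqrt p$, and $D_k=\Theta(2^p\log(ek/\sqrt p))$ for $k\ge\sqrt p$. The dependence on the number of outcomes changes from linear to logarithmic at $k\approx\sqrt p$.

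**Unverifiable preferences.** Suppose a point may declare any ranking. Replace $\mathcal X$ by the set of pairs $(x,\succ)$, and let $(x,\succ)\to(z,\succ')$ whenever $x\to z$. This multiplies the number of features by $k!$, but it does not change $a_1(\mathrm{Ind})$ or $a_1(\mathrm{Irr})$. The bound $D_k\le(k-1)a_1$ is therefore unaffected.

**Reachability does not suffice when preferences differ.** The path $x_1\to x_2\to\dots\to x_n$, with loops and no other arcs, has intrinsic VC dimension $1$. However, $a_1(\mathrm{Ind})=\lceil n/2\rceil$. By Theorem 2, some profile requires $\Omega(n/\varepsilon^2)$ samples, even for $k=2$.

**Relation between $\mathrm{Ind}$ and $\mathrm{Irr}$.** Take features $x_1,\dots,x_n,z_1,\dots,z_n$, and allow every report except $x_i\to z_j$ for $i\ne j$. No two features are independent, so $D_k(\mathrm{Ind})\le k-1$. The set $\{x_1,\dots,x_n\}$ is irredundant, so $D_k(\mathrm{Irr})\ge n\ln k$.

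**Strict preferences are necessary.** If every feature is indifferent between the same two outcomes, then every classifier using only those outcomes is incentive compatible. On an infinite feature space, no finite hypothesis-class-independent bound is then possible, whatever the reporting structure.
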